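\documentclass[twocolumn,conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\Jc}{\mathcal{J}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\Rb}{\mathbf{R}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\Zb}{\mathbf{Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{On Approximate Equivalence Between Network Topologies:
No Small Models at Any Constant Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
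\maketitle

\begin{abstract}
A natural way to bound the capacity of a large network is to replace its components by smaller ones. For linear codes, any component with two inputs and one output can be replaced by two links at the cost of a factor of two. We show that for unrestricted codes, bounded-size models cannot guarantee any constant factor. For every $K$ and $m$ there is a component made of $m$ parallel Y-networks from which no relay can be saved: a model that preserves the capacity region within a factor $K$, in all acyclic noiseless networks with general demands, has at least $m$ relays. This follows from a characterization. A component can stand in for a Y-network with equal input capacities, within a constant factor, if and only if a constant fraction of that Y-network can be packed into it by routing. The relation between the two constants does not depend on the size of the component or on the capacities. We also show that replacing a single binary-output multiple access channel by two links of any fixed capacity can reduce the capacity of a suitable network by an arbitrarily large factor.
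\end{abstract}

\section{Introduction}

The known tools for bounding network coding capacity are practical only for small networks. Ho, Effros and Jalali \cite{HEJ}, building on the equivalence theory of \cite{KEM}, proposed to shrink a network before applying them. One component at a time is replaced by a smaller model that is valid regardless of its surroundings, and the error is controlled by a multiplicative factor. Their basic component is the Y-network, a relay with two incoming links and one outgoing link. They showed that parallel Y-networks with proportional capacities merge without loss, and derived further reductions by packing Y-networks into a component. Related reductions and bounding models appear in \cite{XTG,LWW,DMXS}. Two questions determine how far this approach can go. Does every component with few terminals have a small model that is accurate within a constant factor? And can coding make a component act as a Y-network when packing cannot?

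Simpler settings suggest that small models should exist. All minimum cuts between terminals can be preserved by a graph whose size depends only on the number of terminals \cite{HKNR}. For multicommodity routing, exact models can require unbounded size \cite{KM}, but approximate ones are small \cite{Moitra}. For linear codes, a component with two inputs and one output is within a factor of two of a pair of direct links, as we recall in Section~\ref{s:approx}. Linear codes can be suboptimal \cite{DFZ}, even by a polynomial factor \cite{BKL}. However, those separations combine linear codes over different fields, and the same pair of links serves every field.

In this paper we answer both questions, up to constant factors, for acyclic noiseless networks with general demands and unrestricted codes. Theorem~\ref{t:char} states that a component can replace a Y-network with equal input capacities within a constant factor exactly when a packing linear program has value bounded away from zero. Theorem~\ref{t:irr} states that for every factor $K$ and every $m$, some three-terminal component with $m$ relays has no $K$-accurate model with fewer relays. Both results concern the delivery of independent messages with vanishing error probability. No sink is asked to compute a function.

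The main task is to build a network of bit pipes whose message demands force a relay to compute an inner product, even when all rates are divided by $K$. This takes three steps. First, we give a communication lower bound that depends only on the joint entropies of the variables involved. It uses a nearly extremal violation of the Ingleton inequality \cite{Ingleton}. We borrow a conditioning argument from information complexity \cite{BJKS,BR}, and use the violation much as monotones are used in secure computation \cite{WW}. Second, we force any code that loses at most a factor $K$ to reproduce these entropies somewhere. Encoding entropy functions and matroids by message demands goes back to \cite{CG,ESG}, and the amplification uses the lexicographic product of Blasiak, Kleinberg and Lubetzky \cite{BKL}. Third, we let one Y-network serve all levels of the product without letting one level reveal much about the data of another. For this we arrange many copies in an array and use the self-correction of bilinear functions, as in \cite{BLR}.

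The paper proceeds as follows. Section~\ref{s:model} gives the model, and Section~\ref{s:approx} states the results. Section~\ref{s:pack} relates packings to two-party protocols. Section~\ref{s:func} proves the communication bound, and Section~\ref{s:host} constructs the surrounding network. The main theorems are derived in Section~\ref{s:Y}, and Section~\ref{s:concl} concludes.

\section{System model}\label{s:model}

A network is a finite acyclic directed graph in which link $e$ is noiseless and has finite capacity $C_e$. The sources hold independent uniform messages, and each sink demands some of them. In a code of block length $n$, a message of rate $R$ takes $\lceil 2^{nR}\rceil$ values. The signal on link $e$ takes at most $2^{nC_e}$ values and is an arbitrary function of what its tail holds or receives. The capacity region $\Rc(\cdot)$ is the closure of the set of rate vectors achieved by sequences of codes with $n\to\infty$ and vanishing error probability. Scaling all capacities scales the region by the same factor.

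A \emph{component} $\Nc$ is an acyclic capacitated graph with two inputs $x_1,x_2$, which have no incoming links in $\Nc$, and one output $y$, which has no outgoing links in $\Nc$. Its other nodes are \emph{relays}. The Y-network $Y(r_1,r_2,r_3)$ has one relay, with links of capacities $r_1$ and $r_2$ from $x_1$ and $x_2$, and a link of capacity $r_3$ to $y$.

A \emph{host} $\Hc$ is a network with three marked nodes $x_1,x_2,y$, none of them a source or sink, and no path from $y$ to $x_1$ or $x_2$. We write $\Hc[\Nc]$ for the network obtained by attaching $\Nc$ at the marked nodes.

All random variables take finitely many values, and logarithms are binary. For a family $(M_v)$ and an index set $\Sc$, we write $M_\Sc=(M_v)_{v\in\Sc}$. We often use the fact that for independent $M_v$ and any $O$,
\begin{align}
I(M_\Sc;O)\ge\sum_{v\in\Sc}I(M_v;O).\label{e:super}
\end{align}

\section{Approximately equivalent networks}\label{s:approx}

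For $K\ge1$, write $\Nc\preceq_K\Nc'$ if
\[
\Rc(\Hc[\Nc])\subseteq K\,\Rc(\Hc[\Nc'])\quad\text{for every host }\Hc.
\]
Two components are \emph{$K$-equivalent} if this holds in both directions. This asks less than \cite{HEJ}, where a bounding model must reproduce functions. In particular, suppose $\Nc$ has lower and upper bounding models on a common graph whose link capacities differ by a factor of at most $K$. Then each of these models is $K$-equivalent to $\Nc$.

There is an obvious way for $\Nc$ to imitate $Y(a,a,c)$. A \emph{junction} consists of a node $v$, called its center, a path from each of $x_1$ and $x_2$ to $v$, and a path from $v$ to $y$. We allow $v=y$. A junction of weight $s$ puts load $sa$ on each link of the first two paths and load $sc$ on each link of the third, and loads on a shared link add. A \emph{packing} assigns nonnegative weights to junctions so that no link is loaded beyond its capacity. Let $\tau(\Nc;a,c)$ be the largest total weight of a packing. It can be computed by a linear program with three flows for each center.

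Our first result is that, up to constants, packing is the only way to imitate this Y-network.

\begin{theorem}\label{t:char}
For every $K\ge1$ there is $\theta(K)\in(0,1)$ such that, for all $a,c>0$ and every component $\Nc$:
\begin{itemize}
\item[i.] if $\tau(\Nc;a,c)\ge1/K$, then $Y(a,a,c)\preceq_K\Nc$;
\item[ii.] if $Y(a,a,c)\preceq_K\Nc$, then $\tau(\Nc;a,c)\ge\theta(K)$.
\end{itemize}
\end{theorem}

Let $\Pc_{m,\rho}$ consist of the $m$ Y-networks $Y(\rho^i,\rho^i,\rho^{-i})$, $1\le i\le m$, with shared terminals and separate relays.

\begin{theorem}\label{t:irr}
Let $K\ge1$ and $m\ge1$. If $\rho$ is large enough in terms of $K$ and $m$, then every component that is $K$-equivalent to $\Pc_{m,\rho}$ has at least $m$ relays.
\end{theorem}

The situation is very different for linear codes. Let $\mu_i$ be the maximum flow from $x_i$ to $y$ in $\Nc$. Under a linear code, $y$ receives the sum of a linear function of the data at $x_1$ and a linear function of the data at $x_2$. The rank of the $i$th function is limited by a cut of capacity $\mu_i$. Hence two direct links of capacities $\mu_1$ and $\mu_2$ can carry the two terms. Conversely, $\Nc$ can route half of each of these flows at once. So for linear codes, every component has a model with no relays that is accurate within a factor of two.

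\section{Packings and separators}\label{s:pack}

The first half of Theorem~\ref{t:char} is the time-sharing argument of \cite[Lemmas 1 and 2]{HEJ}.

\begin{lemma}\label{l:share}
If $\tau(\Nc;a,c)\ge1/K$, then $Y(a,a,c)\preceq_K\Nc$.
\end{lemma}
\begin{IEEEproof}
Take a packing with weights $s_j$ summing to $1/K$, and a code of block length $n$ for $\Hc[Y(a,a,c)]$. Fix an integer $m$. Run $\lfloor ms_j\rfloor$ independent copies of the code through junction $j$, whose center acts as the relay. All these copies fit into block length $mn$ on $\Hc[\Nc]$, and the error probability grows by a factor of at most $m$. Let $n\to\infty$ and then $m\to\infty$.
\end{IEEEproof}

We next describe the obstacle to packing. An \emph{$(r,s)$-separator} is a triple of node sets with $x_1\in\Ac_1$, $x_2\in\Ac_2$, $y\in\Ac_0$ and $\Ac_0\cap\Ac_1\cap\Ac_2=\emptyset$, such that the capacity leaving each of $\Ac_1$ and $\Ac_2$ is at most $r$, and the capacity entering $\Ac_0$ is at most $s$.

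\begin{lemma}\label{l:sep}
If $\tau=\tau(\Nc;a,c)$, then $\Nc$ has a $(3\tau a,3\tau c)$-separator.
\end{lemma}
\begin{IEEEproof}
By linear programming duality, there are link lengths $l_e\ge0$ with $\sum_eC_el_e=\tau$ whose directed distances satisfy
\[
a\,d(x_1,v)+a\,d(x_2,v)+c\,d(v,y)\ge1
\]
for every node $v$. Here the distance is infinite if there is no path. If $z$ is uniform in $[0,1/(3a))$, then link $e$ leaves $\{v:d(x_1,v)\le z\}$ with probability at most $3al_e$. So for some $z$ this set has outgoing capacity at most $3\tau a$, and we call it $\Ac_1$. Choose $\Ac_2$ in the same way, and choose $\Ac_0=\{v:d(v,y)\le z\}$ with $z\in[0,1/(3c))$. A node in all three sets would violate the displayed inequality.
\end{IEEEproof}

A separator turns the component into a conversation between two parties.

\begin{lemma}\label{l:sim}
Let $\Nc$ have an $(r,s)$-separator, and fix a code of block length $n$. Suppose Alice knows what $x_1$ receives, Bob knows what $x_2$ receives, and both know the signals on the links of $\Nc$ entering $\Ac_0$. Then they can exchange at most $2nr$ bits, speaking in a fixed order, after which one of them knows all signals that $\Nc$ delivers to $y$.
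\end{lemma}
\begin{IEEEproof}
Alice simulates the nodes of $\Ac_0\setminus\Ac_2$ and Bob those of $\Ac_0\setminus\Ac_1$, in a common topological order. Every node of $\Ac_0$, including $y$, is simulated by at least one of them. The nodes of $\Ac_0\cap\Ac_1$ are simulated by Alice, who announces their signals on links leaving $\Ac_1$. Bob does the same for $\Ac_0\cap\Ac_2$ and links leaving $\Ac_2$.

A node simulated by Alice is not $x_2$. Each link of $\Nc$ into it comes from outside $\Ac_0$, or from a node she has simulated, or from $\Ac_0\cap\Ac_2$. In the last case the link leaves $\Ac_2$, so Bob has announced its signal. Thus she has all inputs of the node. The same holds for Bob.
\end{IEEEproof}

\section{A communication bound from entropies}\label{s:func}

A host cannot prescribe the functions used by a code, but it can constrain their entropies. In this section we find entropy constraints under which a short conversation reveals almost nothing about a designated variable.

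\subsection{An extremal inequality}

Define the Ingleton violation
\begin{align*}
\Phi(U,V,Z,D)={}&I(Z;D)-I(Z;D|U)\\
&-I(Z;D|V)-I(U;V).
\end{align*}
Call $(U,V,Z,D)$ \emph{simple} if $U$ and $V$ are independent and $Z$ and $D$ are functions of $(U,V)$. Let $\kappa$ be the supremum of $\Phi/H(Z)$ over simple quadruples with $H(Z)>0$. Clearly $\kappa\le1$. Also $\kappa>0$, by the well-known example \cite{MS} in which $U,V$ are fair bits, $Z$ is their AND and $D$ is their OR. There $I(Z;D)>0$ and the other three terms vanish.

\begin{lemma}\label{l:ext}
All random variables $U,V,Z,D$ satisfy
\[
\Phi(U,V,Z,D)\le\kappa I(Z;U,V)+4I(Z;D|U,V).
\]
By averaging, the same holds with every term conditioned on a further random variable.
\end{lemma}
\begin{IEEEproof}
First let $Z,D$ be functions of $(U,V)$. By the strong functional representation lemma (Appendix A), there is $S$ independent of $V$ such that $U$ is a function of $(S,V)$ and
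\[
I(S;V|U)\le\epsilon_0\triangleq\log(I(U;V)+1)+4.
\]
Then $H(U|S)=I(U,S;V)\le I(U;V)+\epsilon_0$, and
\begin{align*}
I(Z;D|S)&\le I(Z;D|S,U)+H(U|S)\\
&\le I(Z;D|U)+I(S;V|U)+H(U|S)\\
&\le I(Z;D|U)+I(U;V)+2\epsilon_0.
\end{align*}
Since $(S,V,Z,D)$ is simple, $\Phi(U,V,Z,D)\le\kappa H(Z)+2\epsilon_0$. Apply this to $m$ independent copies, divide by $m$, and let $m\to\infty$. This gives $\Phi\le\kappa H(Z)$.

In general, write $(Z,D)$ as a function of $(U,V,S')$ with $S'$ independent of $(U,V)$. Then $I(S';U,V,Z,D)=H(Z,D|U,V)$. Conditioning on $S'$ changes each of the first three terms of $\Phi$ by at most this amount, and leaves the fourth unchanged. Applying the first case for each value of $S'$, we get
\[
\Phi\le\kappa H(Z)+3H(Z,D|U,V).
\]
Chan's balancing theorem (Appendix A) allows us to subtract $(\kappa+3)H(Z|U,V,D)+3H(D|U,V,Z)$ from the right side. What remains is $\kappa I(Z;U,V)+(\kappa+3)I(Z;D|U,V)$.
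\end{IEEEproof}

The constant $\kappa$ is nearly attained by functions of uniform bit strings.

\begin{lemma}\label{l:near}
For every $\eta\in(0,1)$ there are positive integers $p$ and $w\ge134/(\kappa\eta)$, and maps $f:\{0,1\}^{2p}\to\{0,1\}^w$ and $g:\{0,1\}^{2p}\to\{0,1\}^{2p}$, such that independent uniform $U,V\in\{0,1\}^p$ satisfy
\[
\Phi(U,V,f(U,V),g(U,V))\ge(1-\eta)\kappa w.
\]
\end{lemma}
\begin{IEEEproof}
Take a simple quadruple with $\Phi>(1-\eta/2)\kappa H(Z)$. By continuity we may assume that $U$ and $V$ have dyadic probabilities. Replace them by independent uniform strings of equal length that generate them. This changes neither $\Phi$ nor $H(Z)$.

Now take $m$ independent copies, and compress $Z^m$ to $w=\lceil m(H(Z)+\epsilon)\rceil$ bits with vanishing error probability. By Fano's inequality the first term of $\Phi$ falls by $o(m)$, and the subtracted terms do not increase. Take $\epsilon$ small and $m$ large. Finally, a function of $2p$ bits can be written with $2p$ bits.
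\end{IEEEproof}

\subsection{A system of decoding rules}

Fix $\eta,p,w,f,g$ as in Lemma~\ref{l:near}, and an integer $N\ge1$. Let $U_j,V_j$, $1\le j\le N$, be independent uniform $p$-bit strings, and put
\[
Z_j=f(U_j,V_j),\quad D_j=g(U_j,V_j),\quad Z_0=\bigoplus_{j=1}^NZ_j.
\]
Let $\Gc_0$ be the set of these $4N+1$ variables. Put $\Uc=\{U_1,\ldots,U_N\}$, $\Vc=\{V_1,\ldots,V_N\}$ and $\Ic=\Uc\cup\Vc$. The \emph{weight} $w_v$ of $v\in\Gc_0$ is its length in bits. We write $w(\Sc)$ for the total weight of a set, and $h(\Sc)$ for the joint entropy of $\Sc\subseteq\Gc_0$.

For each $\Sc\subseteq\Gc_0$, add two new elements $P_\Sc$ and $Q_\Sc$, with weights $\lfloor h(\Sc)\rfloor+1$ and $\lfloor w(\Ic)-h(\Sc)\rfloor+1$. Let $\Gc$ be the enlarged set, and put $\Jc=\Gc\setminus\Ic$ and $\beta=w(\Jc)$. A \emph{rule} is a pair of one of the following forms:
\begin{itemize}
\item[R1.] $(\Ic,v)$ with $v\in\Jc$;
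\item[R2.] $(\{P_\Sc\},v)$ with $v\in\Sc\subseteq\Gc_0$;
\item[R3.] $(\Sc\cup\{Q_\Sc\},v)$ with $\Sc\subseteq\Gc_0$ and $v\in\Ic\setminus\Sc$.
\end{itemize}
Every element of $\Gc$ is the second entry of some rule.

The rules describe decoding operations. Given $n$ independent samples of the variables in $\Ic$, define strings $F_v$ of $nw_v$ bits as follows. For $v\in\Gc_0$, $F_v$ lists the $n$ values of $v$. The string $F_{P_\Sc}$ is a source code for $F_\Sc$. The string $F_{Q_\Sc}$ is a Slepian--Wolf code \cite{SW} for $F_\Ic$ with decoder side information $F_\Sc$. The weights strictly exceed the required rates. So the codes can be chosen such that, for each rule $(\Sc,v)$, $F_v$ is recoverable from $F_\Sc$ with vanishing error probability.

In the other direction, the rules nearly determine the entropies. Let $(M_v)_{v\in\Gc}$ be any independent random variables, and let $\alpha>0$. Call a random variable $O$ \emph{$\alpha$-tight} if
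\begin{align}
I(M_v;O,M_\Sc)&\ge\alpha w_v\quad\text{for each rule }(\Sc,v),\label{e:t1}\\
I(M_\Gc;O)&\le\alpha(\beta+2).\label{e:t2}
\end{align}

\begin{lemma}\label{l:rigid}
Let $O$ be $\alpha$-tight. For pairwise disjoint $\Sc_1,\Sc_2,\Sc_3\subseteq\Gc_0$,
\[
\Big|\tfrac1\alpha I(M_{\Sc_1};M_{\Sc_2}|M_{\Sc_3},O)-I(\Sc_1;\Sc_2|\Sc_3)\Big|\le12.
\]
Moreover, for every $v\in\Jc$,
\begin{align}
I(M_v;O,M_{\Gc\setminus\{v\}})\le\alpha(w_v+2).\label{e:top}
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $\psi(\Sc)=w(\Sc)-I(M_\Sc;O)/\alpha$. Then $\psi(\Sc)\le w(\Sc)$, and $\psi(\Gc)\ge w(\Ic)-2$ by \eqref{e:t2}. For $v\notin\Sc$, independence gives
\begin{align}
\psi(\Sc\cup\{v\})-\psi(\Sc)=w_v-I(M_v;O,M_\Sc)/\alpha.\label{e:inc}
\end{align}
By \eqref{e:t1}, adding $v$ does not increase $\psi$ if $\Sc$ contains the first entry of a rule for $v$. For $v\in\Jc$, rule R1 therefore gives $\psi(\Gc\setminus\{v\})\le\psi(\Ic)\le\psi(\Gc)+2$, which is \eqref{e:top}.

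Let $\Sc\subseteq\Gc_0$. Rules R3 and R1 give
\begin{align*}
w(\Ic)-2\le\psi(\Gc)&\le\psi(\Sc\cup\{Q_\Sc\})\\
&\le\psi(\Sc)+w(\Ic)-h(\Sc)+1.
\end{align*}
By \eqref{e:top}, \eqref{e:inc} and R2,
\[
\psi(\Sc)-2\le\psi(\Sc\cup\{P_\Sc\})\le\psi(\{P_\Sc\})\le h(\Sc)+1.
\]
Hence $|\psi(\Sc)-h(\Sc)|\le3$. Finally,
\[
H(M_\Sc|O)=\alpha\psi(\Sc)+\sum_{v\in\Sc}\big(H(M_v)-\alpha w_v\big).
\]
A conditional mutual information between disjoint sets is a signed sum of four such entropies, in which the sums over $v$ cancel.
\end{IEEEproof}

\subsection{The communication bound}

A \emph{transcript} is a sequence $\Pi=(\Pi_1,\ldots,\Pi_r)$ in which each $\Pi_i$ is a function either of $(M_\Uc,O,\Pi_{<i})$, in which case Alice sends it, or of $(M_\Vc,O,\Pi_{<i})$, in which case Bob sends it.

\begin{lemma}\label{l:key}
If $O$ is $\alpha$-tight and $\Pi$ is a transcript with $H(\Pi)\le\kappa\eta Nw\alpha/2$, then
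\[
I(M_{Z_0};O,\Pi)\le3\eta w\alpha.
\]
\end{lemma}
\begin{IEEEproof}
Until the last paragraph of the proof, we write $v$ in place of $M_v$, and all information quantities are conditioned on $O$ and divided by $\alpha$. By Lemma~\ref{l:rigid}, a conditional mutual information between disjoint subsets of $\Gc_0$ is within $12$ of its value for the original variables, which we call its ideal value. Let $\Ub,\Vb,\Zb$ collect the $U_j,V_j,Z_j$ with $1\le j\le N$. Note that $H(\Pi|\Ub,\Vb)=0$. Put
\[
T_j=(\Zb\setminus Z_j,\;V_{<j},\;U_{>j}).
\]
Let $\Phi_j$ be $\Phi(\Ub,\Vb,Z_j,D_j)$ conditioned on $T_j$, and let $\Phi'_j$ be the same expression conditioned on $(T_j,\Pi)$.

For the original variables, conditioning on $T_j$ leaves coordinate $j$ untouched, keeps the coordinates independent, and fixes one of $U_i,V_i$ for each $i\ne j$. So the ideal value of $\Phi_j$ is the violation in Lemma~\ref{l:near}. Each of its four terms involves disjoint sets, once variables that occur in the condition are dropped from the arguments. Hence
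\begin{align}
\Phi_j\ge(1-\eta)\kappa w-48.\label{e:k1}
\end{align}

Next we show that the transcript barely reduces the violation for some $j$. Expand $\Phi'_j-\Phi_j$ using the identity
\[
I(A;B|S,\Pi)-I(A;B|S)=I(\Pi;B|A,S)-I(\Pi;B|S).
\]
Since $H(\Pi|\Ub,\Vb)=0$, the result is
\begin{align}
\Phi'_j-\Phi_j=I(\Pi;D_j|Z_j,T_j)+\xi_j-\lambda_j,\label{e:k2}
\end{align}
where
\begin{align*}
\xi_j={}&H(\Pi|D_j,T_j)-H(\Pi|\Ub,D_j,T_j)\\
&-H(\Pi|\Vb,D_j,T_j),\\
\lambda_j={}&I(\Pi;D_j|\Ub,\Zb,V_{<j})+I(\Pi;D_j|\Vb,\Zb,U_{>j}).
\end{align*}
We have $\xi_j\ge0$ by a standard argument (see \cite{CN}). Expand the three entropies by the chain rule. Each $\Pi_i$ contributes zero to one of the subtracted terms, and contributes to the other no more than it contributes to the first term.

The first term of $\lambda_j$ is at most
\[
I(\Pi;V_j|\Ub,\Zb,V_{<j})+I(V_{>j};D_j|\Ub,\Zb,V_{\le j}).
\]
Summed over $j$, the first summand gives at most $H(\Pi)$. The second has ideal value zero, so it is at most $12$. The other term of $\lambda_j$ is treated symmetrically, with the indices in reverse order. Thus $\sum_j\lambda_j\le2H(\Pi)+24N$, and we can fix $j$ with $\lambda_j\le\kappa\eta w+24$. By \eqref{e:k1} and \eqref{e:k2},
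\[
\Phi'_j\ge(1-2\eta)\kappa w-72.
\]

Now apply Lemma~\ref{l:ext} to $\Phi'_j$. We have
\[
I(Z_j;D_j|\Ub,\Vb,T_j,\Pi)=I(Z_j;D_j|\Ub,\Vb,T_j)\le12,
\]
and therefore
\[
I(Z_j;\Ub,\Vb|T_j,\Pi)\ge(1-2\eta)w-120/\kappa.
\]
For the original variables, $Z_0$ and $T_j$ determine $Z_j$. So
\[
I(Z_j;\Ub,\Vb|Z_0,T_j,\Pi)\le I(Z_j;\Ub,\Vb|Z_0,T_j)\le12,
\]
and the chain rule gives
\[
\zeta\triangleq I(Z_0;\Ub,\Vb|T_j,\Pi)\ge(1-2\eta)w-120/\kappa-12.
\]

We return to ordinary notation. Since $\Pi$ is a function of $(O,M_\Ic)$, the chain rule and \eqref{e:top} give
\begin{align*}
I(M_{Z_0};O,\Pi)+\alpha\zeta&\le I(M_{Z_0};O,M_{\Gc\setminus\{Z_0\}})\\
&\le\alpha(w+2).
\end{align*}
The lemma follows, because $120/\kappa+14\le134/\kappa\le\eta w$.
\end{IEEEproof}

\section{A host that needs the relay}\label{s:host}

We now turn Lemma~\ref{l:key} into a statement about capacity.

\begin{theorem}\label{t:host}
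For every $K\ge1$ there is $\delta\in(0,1)$ with the following property. For every integer $L\ge1/\delta$ and every $c>0$, there are a host $\Hc$ and a rate vector $\Rb$ such that
\begin{itemize}
\item[i.] $\Rb\in\Rc(\Hc[Y(Lc,Lc,c)])$;
\item[ii.] $\Rb/K\notin\Rc(\Hc[\Nc])$ for every component $\Nc$ that has a $(\delta Lc,\delta c)$-separator.
\end{itemize}
\end{theorem}

The proof occupies the rest of this section. Put $\eta=1/(8K)$, take $p,w,f,g$ from Lemma~\ref{l:near}, and let
\begin{align}
\delta=\min\Big\{\frac1{4Kw},\ \frac{\kappa\eta}{40K2^p}\Big\}.\label{e:delta}
\end{align}
These depend only on $K$. Given $L\ge1/\delta$, form the rules of Section~\ref{s:func} with $N=\lfloor L/2^p\rfloor$. Since $L\ge2^p$, we have $N\ge L/2^{p+1}$. Choose an integer $t$ with $(1+1/\beta)^t\ge2K$. By scaling, it suffices to treat one value of $c$, which is chosen below.

\subsection{Construction}

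Let $\Omega$ be a disjoint union of sets $\Omega_v$, $v\in\Gc$, with $|\Omega_v|=w_v$. The words over $\Omega$ of length at most $t$ are the vertices of a tree. A word of length $t-k$ has \emph{height} $k$. For an internal vertex $\nu$, its \emph{$v$-branch} is the set of leaves that begin with $\nu\omega$ for some $\omega\in\Omega_v$.

An \emph{ordinary step} from $\nu$ is specified by a rule $(\Sc,v)$ and a letter $\omega\in\Omega_v$. It leads to $\nu\omega$ and \emph{reveals} the $u$-branches of $\nu$ for $u\in\Sc$. A \emph{special step} from $\nu$ leads to $\nu\omega$ for some $\omega\in\Omega_{Z_0}$ and reveals nothing. A \emph{route} is a sequence of consecutive steps, and it is ordinary if all its steps are. Every vertex is reached from the root by an ordinary route.

We use many copies of the tree. Let $J$ be the number of internal vertices, and put $q=8JLKw$. For a vertex $\nu$ of height $k\ge1$, put $q_\nu=q\beta^{k-1}$. The copies are indexed by the array
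\[
\Cc=\prod_{\nu\text{ internal}}\{1,\ldots,q_\nu\}.
\]
A \emph{$\nu$-line} is obtained by fixing all coordinates except $\nu$. The \emph{slice} $(\nu,i)$ is the set of copies $\gamma$ with $\gamma_\nu=i$. Each $\nu$-line meets this slice exactly once. A line in any other direction lies either inside it or outside it. Put $c=|\Cc|w/q$, so that
\begin{align}
c=\frac{|\Cc|}{q_\nu}\,w\beta^{k-1}\quad\text{for every $\nu$ of height $k\ge1$}.\label{e:c}
\end{align}

The host is built from the named links below. Each has its own new endpoints, except that the output link starts at $y$. A node \emph{sees} a message through a link of capacity one from its source. It sees a named link through a link of the same capacity from the head of that link. A named link sees what its tail sees.
\begin{enumerate}
\item There is a source with message $M_{\gamma,\ell}$ for each copy $\gamma$ and leaf $\ell$. We take $\Rb$ to be the all-one vector.
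\item Each copy has a \emph{broadcast link} of capacity $\beta^t$, which sees all messages of that copy.
\item For $\nu$ of height $k\ge1$, each $\nu$-line has two \emph{tap links} of capacity $Lw\beta^{k-1}$. The first sees the messages in the $\Uc$-branches of $\nu$ in the copies on the line. The second sees those in the $\Vc$-branches. Node $x_1$ sees all first taps, and $x_2$ sees all second taps.
\item The \emph{output link} leaves $y$ and has capacity $c$.
\item Each slice $(\nu,i)$ has two \emph{correction links} of capacity $c$. Both see all taps in directions other than $\nu$, and all messages of copies outside the slice. In the copies inside the slice, the first also sees the $\Uc$-branches of $\nu$, and the second sees the $\Vc$-branches of $\nu$.
\item There is a sink for each copy $\gamma$ and each route from the root to a leaf $\ell$ with at most one special step. It demands $M_{\gamma,\ell}$. It sees the broadcast link of $\gamma$ and the messages of $\gamma$ revealed by the route. If the route has a special step from $\nu$, the sink also sees the output link and the two correction links of slice $(\nu,\gamma_\nu)$.
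\end{enumerate}
This network is acyclic and has no path from $y$ to $x_1$ or $x_2$.

\subsection{Achievability}

Fix a block length $n$. In each copy we assign to each vertex of height $k$ a \emph{symbol} of $n\beta^k$ bits, depending only on the messages below it. The symbol of a leaf is its message. For $\nu$ of height $k\ge1$, let $W_v$ be the concatenation of the symbols of $\nu\omega$, $\omega\in\Omega_v$. Regard $W_\Ic$ as $n\beta^{k-1}$ samples of the variables in $\Ic$, and compute the strings $F_v$ from them. In particular, $F_v=W_v$ for $v\in\Ic$. The symbol of $\nu$ is
\[
(W_v\oplus F_v)_{v\in\Jc}.
\]
By induction, symbols are uniform and those of siblings are independent. So the samples have the required distribution. The broadcast link carries the symbol of the root.

Given the symbol of $\nu$, the strings $W_v$ and $F_v$ determine each other for every $v\in\Gc$. Suppose a sink knows this symbol and its route continues with the rule $(\Sc,v)$. From the revealed messages it computes $W_\Sc$, then $F_\Sc$, then $F_v$ with vanishing error probability, and then $W_v$. This contains the symbol of the next vertex. For a special step, it suffices to supply the sink with $F_{Z_0}$.

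Bit $r$ of $Z_0$ equals
\[
\sum_{j=1}^N\ \sum_{u\in\{0,1\}^p}1[U_j=u]\,f_r(u,V_j)\pmod2,
\]
which is an inner product of length $N2^p\le L$. After padding with zeros, the string $F_{Z_0}$ at vertex $\nu$ of copy $\gamma$ therefore equals $\Ab_{\gamma,\nu}\cdot\Bb_{\gamma,\nu}$. Here $\Ab_{\gamma,\nu}$ and $\Bb_{\gamma,\nu}$ are lists of $nw\beta^{k-1}$ vectors in $GF(2)^L$, determined by the $\Uc$-branches and the $\Vc$-branches respectively. The dot denotes the list of inner products.

The first tap of a $\nu$-line carries the sum of $\Ab_{\gamma,\nu}$ along the line. By \eqref{e:c}, the first taps of one direction, concatenated in a fixed order, form a list of $nc$ vectors. Node $x_1$ sends the sum $\Ab$ of these lists over all directions. Node $x_2$ forms $\Bb$ in the same way. The relay computes the $nc$ bits $\Ab\cdot\Bb$, and the output link carries them.

Fix a slice $(\nu,i)$. Let $\Ab_0$ and $\Bb_0$ be the concatenations of $\Ab_{\gamma,\nu}$ and $\Bb_{\gamma,\nu}$ over its copies, in the order of the $\nu$-lines. Then $\Ab'=\Ab\oplus\Ab_0$ and $\Bb'=\Bb\oplus\Bb_0$ are determined by the taps in other directions and the messages outside the slice. The first correction link sends $\Ab\cdot\Bb'$, and the second sends $\Ab'\cdot\Bb_0$. Since
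\[
\Ab_0\cdot\Bb_0=\Ab\cdot\Bb\ \oplus\ \Ab\cdot\Bb'\ \oplus\ \Ab'\cdot\Bb_0,
\]
every sink with a special step obtains the string it needs. This proves part~i.

\subsection{Converse}

Let $\Nc$ have a $(\delta Lc,\delta c)$-separator, and suppose that $\Rb/K\in\Rc(\Hc[\Nc])$. Then there is a code of block length $n\ge6K$ in which each message has entropy at least $3n/(4K)$ and each sink errs with probability at most $1/10$. By Fano's inequality, what a sink sees has mutual information at least $n/(2K)$ with its message. Put
\[
\alpha_*=\frac{n|\Cc|}{2K}.
\]
We group the messages across all copies. Thus $M_\nu$ denotes the messages at or below vertex $\nu$, $M_{\nu,\Sc}$ those in the $\Sc$-branches of $\nu$, and $M_\sigma$ those revealed by a route $\sigma$. Let $\Eb$ collect the signals of all broadcast links.

\emph{Step 1: finding a tight vertex.}
For any random variable $X$ and internal vertex $\nu$, we have $I(M_\nu;X)\ge I(M_{\nu,\Jc};X,M_{\nu,\Ic})$. So by \eqref{e:super},
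\begin{align}
I(M_\nu;X)\ge\sum_{v\in\Jc}\sum_{\omega\in\Omega_v}I(M_{\nu\omega};X,M_{\nu,\Ic}).\label{e:grow}
\end{align}
The sum has $\beta$ terms, each corresponding to a step with rule R1.

Let $\alpha_k$ be the minimum of $I(M_\nu;\Eb,M_\sigma)$ over vertices $\nu$ of height $k$ and ordinary routes $\sigma$ from the root to $\nu$. The sinks with ordinary routes and \eqref{e:super} give $\alpha_0\ge\alpha_*$. Inequality \eqref{e:grow} gives $\alpha_k\ge\beta\alpha_{k-1}$. Also $\alpha_t\le H(\Eb)\le2K\beta^t\alpha_*$. By the choice of $t$, there is $k\ge1$ with
\begin{align}
\alpha_k\le(\beta+1)\alpha_{k-1}.\label{e:flat}
\end{align}
Fix this $k$ and a pair $(\nu,\sigma)$ attaining $\alpha_k$, and put $\alpha=\alpha_{k-1}$. The same inequalities give
\begin{align}
\beta^{k-1}\alpha_*\le\alpha\le2K\beta^{k-1}\alpha_*.\label{e:alpha}
\end{align}
Together with \eqref{e:c}, this yields
\begin{align}
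q_\nu nc=2Kw\beta^{k-1}\alpha_*\le2Kw\alpha.\label{e:budget}
\end{align}

\emph{Step 2: isolating the slices.}
For $1\le i\le q_\nu$, let \emph{execution $i$} be the run of the code in which slice $(\nu,i)$ has its actual messages and all other copies have fresh independent uniform messages. Let $\tilde M$ collect all the fresh messages. In each execution the messages have the correct joint distribution, so the error bound applies. For a copy inside slice $(\nu,i)$, the broadcast signal in execution $i$ equals the one in the actual run. The same holds for the taps of a line inside the slice.

Let $G$ consist of the actual signals of all taps in directions other than $\nu$, together with the signals on the links of $\Nc$ entering $\Ac_0$ in every execution. By \eqref{e:c}, \eqref{e:budget}, \eqref{e:delta} and $q_\nu\ge q$,
\[
H(G)\le2JLnc+\delta q_\nu nc\le\frac\alpha2+\frac\alpha2.
\]
Define $O=(\Eb,M_\sigma,\tilde M,G)$. Then $O$ is $\alpha$-tight for the independent variables $(M_{\nu,v})_{v\in\Gc}$. Indeed, for a rule $(\Sc,v)$, inequality \eqref{e:super} and the definition of $\alpha_{k-1}$ give
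\begin{align*}
I(M_{\nu,v};O,M_{\nu,\Sc})&\ge\sum_{\omega\in\Omega_v}I(M_{\nu\omega};\Eb,M_\sigma,M_{\nu,\Sc})\\
&\ge w_v\alpha.
\end{align*}
Also, $\tilde M$ is independent of the actual run, so \eqref{e:flat} gives
\[
I(M_\nu;O)\le\alpha_k+H(G)\le(\beta+2)\alpha.
\]

\emph{Step 3: the transcript.}
Give Alice $(M_{\nu,\Uc},O)$ and Bob $(M_{\nu,\Vc},O)$, and consider execution $i$. Both parties know all taps in directions other than $\nu$: those inside the slice are in $G$, and the others are functions of $\tilde M$. Alice can also compute the first taps in direction $\nu$. So she knows what $x_1$ receives, and she can compute the first correction link of slice $(\nu,i)$. Bob is in the symmetric position.

They run the protocol of Lemma~\ref{l:sim}. They then announce the signals on the output link and on the two correction links of slice $(\nu,i)$. Let $\Pi$ be the transcript obtained by doing this for every $i$. Using $\delta L\ge1$, \eqref{e:budget}, \eqref{e:delta} and $L\le2^{p+1}N$, we get
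\begin{align*}
H(\Pi)&\le(2\delta L+3)q_\nu nc\\
&\le10\delta LKw\alpha\le\kappa\eta Nw\alpha/2.
\end{align*}
Lemma~\ref{l:key} now gives
\begin{align}
I(M_{\nu,Z_0};O,\Pi)\le\frac{3w\alpha}{8K}.\label{e:upper}
\end{align}

\emph{Step 4: the sinks with a special step.}
Let $\omega\in\Omega_{Z_0}$, and let $\sigma'$ be an ordinary route from $\nu\omega$ to a leaf $\ell$. Each copy $\gamma$ has a sink whose route consists of $\sigma$, the special step to $\nu\omega$, and $\sigma'$. In execution $\gamma_\nu$ this sink demands the actual message $M_{\gamma,\ell}$, and all that it sees is determined by $(O,\Pi,M_{\sigma'})$. Summing over the copies with \eqref{e:super} gives
\[
I(M_\ell;O,\Pi,M_{\sigma'})\ge\alpha_*.
\]
Applying \eqref{e:grow} at each of the $k-1$ levels between $\nu\omega$ and the leaves, and then \eqref{e:alpha}, we obtain
\[
I(M_{\nu\omega};O,\Pi)\ge\beta^{k-1}\alpha_*\ge\frac{\alpha}{2K}.
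\]
There are $w$ choices of $\omega$, so $I(M_{\nu,Z_0};O,\Pi)\ge w\alpha/(2K)$. This contradicts \eqref{e:upper} and proves Theorem~\ref{t:host}.\hfill$\blacksquare$

\section{Y-networks and their combinations}\label{s:Y}

\begin{IEEEproof}[Proof of Theorem~\ref{t:char}]
Part i is Lemma~\ref{l:share}. For part ii, take $\delta$ from Theorem~\ref{t:host} and put $\theta(K)=\delta/(6K)$. Assume $Y(a,a,c)\preceq_K\Nc$, and let $\tau=\tau(\Nc;a,c)$.

Suppose first that $a/c\ge2/\delta$. Then $L=\lfloor a/c\rfloor$ satisfies $L\ge a/(2c)\ge1/\delta$, and $Y(Lc,Lc,c)\preceq_K\Nc$. If $\tau\le\delta/6$, Lemma~\ref{l:sep} gives a $(\delta Lc,\delta c)$-separator, contradicting Theorem~\ref{t:host}. So $\tau>\delta/6$.

Suppose instead that $a/c<2\delta^{-1}$. Consider a host with a single unicast entering at $x_i$ and leaving at $y$. It shows that $\Nc$ carries a flow of value $\min(a,c)/K\ge a\delta/(2K)$ from $x_i$ to $y$. Halves of these two flows fit together. Pairing their paths gives a packing with center $y$ and total weight at least $\delta/(4K)$.
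\end{IEEEproof}

The idea behind Theorem~\ref{t:irr} is that a relay serving two of the Y-networks would combine the wide inputs of one with the wide output of the other. The model would then be too powerful.

\begin{IEEEproof}[Proof of Theorem~\ref{t:irr}]
Write $\Pc=\Pc_{m,\rho}$, $a_i=\rho^i$, $c_i=\rho^{-i}$ and $\theta_1=\theta(K)$, and put $\theta_2=\theta(3mK/\theta_1)$. Take
\[
\rho>\max\{mK/\theta_1,\ 1+2/\theta_2\}.
\]
Suppose that $\Nc$ is $K$-equivalent to $\Pc$ and has fewer than $m$ relays. By Theorem~\ref{t:char}, $\tau(\Nc;a_i,c_i)\ge\theta_1$ for each $i$. A center is a relay or $y$, so there are at most $m$ possible centers. Hence some node $v_i$ is the center of junctions of total weight at least $\theta_1/m$ in the $i$th packing.

The maximum flow from $x_1$ to $y$ is at most $\sum_lc_l\le1$ in $\Pc$, and hence at most $K$ in $\Nc$. Since $a_i\theta_1/m>K$, no $v_i$ equals $y$. Therefore $v_i=v_j$ for some $i<j$. This node can receive a flow of value $a_j\theta_1/m$ from either input, and can send a flow of value $c_i\theta_1/m$ to $y$. Taking a third of each flow gives $\tau(\Nc;a_j,c_i)\ge\theta_1/(3m)$. Thus
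\[
Y(a_j,a_j,c_i)\preceq_{3m/\theta_1}\Nc\preceq_K\Pc,
\]
and Theorem~\ref{t:char} gives $\tau(\Pc;a_j,c_i)\ge\theta_2$.

On the other hand, in any junction of $\Pc$ the path from $x_1$ enters some relay $l$. Per unit weight, the junction puts load $a_j$ on that incoming link. It puts load at least $\min(a_j,c_i)=c_i$ on the link from relay $l$ to $y$. Using the first constraint for $l\le i$ and the second for $l>i$,
\[
\tau(\Pc;a_j,c_i)\le\sum_{l\le i}\frac{a_l}{a_j}+\sum_{l>i}\frac{c_l}{c_i}\le\frac2{\rho-1}<\theta_2,
\]
which is a contradiction.
\end{IEEEproof}

The construction also limits bit-pipe models of multi-terminal channels. Consider the deterministic multiple access channel whose inputs are two vectors in $GF(2)^L$ and whose output is their inner product. Its sum capacity is one bit per use.

\begin{corollary}
Let $K\ge1$, let $\delta$ be as in Theorem~\ref{t:host}, and let $L\ge1/\delta$. There is an acyclic network of noiseless links and one such channel, with an achievable rate vector $\Rb$, such that $\Rb/K$ is not achievable when the channel is replaced by a link of capacity $\delta L$ from each transmitter to the receiver.
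\end{corollary}
\begin{IEEEproof}
Use the host of Theorem~\ref{t:host}, scaled so that $c=1$. In the code of part i, the relay computes one inner product per use, so the channel can take its place. The two direct links have a $(\delta L,0)$-separator, with $\Ac_1=\{x_1\}$, $\Ac_2=\{x_2\}$ and $\Ac_0=\{x_1,x_2,y\}$.
\end{IEEEproof}

Since $\delta$ does not depend on $L$, the capacity $\delta L$ of the two links can be made as large as desired.

\section{Conclusions}\label{s:concl}

We have shown that a simplification procedure that must be valid in every surrounding network cannot guarantee both a bounded model size and a constant accuracy factor. This holds already for three terminals. For a Y-network with equal input capacities, the packing method of \cite{HEJ} is complete up to constants. If its value is small, then in some host no code can make up the difference.

The constants are not explicit. The function $\theta(K)$ depends on the nearly extremal distribution of Lemma~\ref{l:near}, and we do not know whether it can be taken of order $1/K$. The hosts are very large and depend on $K$, and the capacities in Theorem~\ref{t:irr} span a wide range. So the results do not rule out good models for restricted classes of hosts. It also remains open to extend Theorem~\ref{t:char} to Y-networks with very unequal inputs, and to compare two arbitrary components.

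\section*{APPENDIX A\\ Two results on entropy}

The proof of Lemma~\ref{l:ext} uses two published results.

\emph{Strong functional representation} \cite[Theorem 1]{LEG}. For finite random variables $U$ and $V$, there is a finite random variable $S$, independent of $V$, such that $U$ is a function of $(S,V)$ and
\[
I(S;V|U)\le\log(I(U;V)+1)+4.
\]

\emph{Balancing} \cite{Chan}; see also \cite[Theorem 1]{Kaced}. Suppose that $\sum_\Sc c_\Sc H(X_\Sc)\ge0$ holds for all finite random variables $X_1,\ldots,X_k$, where the $c_\Sc$ are real. Put $r_i=\sum_{\Sc\ni i}c_\Sc$. Then all finite random variables also satisfy
\[
\sum_\Sc c_\Sc H(X_\Sc)-\sum_{i=1}^kr_iH\big(X_i\,\big|\,(X_j)_{j\ne i}\big)\ge0.
\]

\end{document}
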